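# Which Dual Space Preconditioners Have a Step-Size-Independent Implicit Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual space preconditioned gradient descent on an overparameterized linear model converges to an interpolant, but that interpolant can depend on the step size. We ask which preconditioners $\nabla K$ are free of this dependence. For a fixed data matrix and $K$ twice differentiable at the origin, we identify exactly the predictions that the step size cannot affect. For smoothed sign descent on generic data, they are only those fixed by the training labels. We then show that, with at least three samples, independence of the step size on all problems forces the limit to be that of one fixed linear preconditioner. Finally, when there are more samples than outputs, we classify all such $K$. They are the functions of weighted Gram matrices over the real numbers, the complex numbers and the quaternions, and all three number systems are needed.

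## I. Introduction

Dual space preconditioning [2] applies the gradient of a convex function $K:\mathbb R^{d\times k}\to\mathbb R$ to the gradient of the loss:

$$W_t=W_{t-1}-\eta\,\nabla K\big(\nabla\mathcal L(W_{t-1})\big).\tag{1}$$

Ghane, Akhtiamov and Hassibi [1] studied (1) for $\mathcal L(W)=\ell(XW-Y)$, where $X\in\mathbb R^{n\times d}$ and $n<d$. They proved convergence to an interpolant $W_\infty$ and observed two behaviors. If $K(Z)=\phi(Z^TZ)$, then $W_\infty$ is the gradient descent solution, whatever the step size [1, Cor. 1]. For a soft-thresholding preconditioner, $W_\infty$ moves with $\eta$ [1, Prop. 2].

We ask where the boundary between these behaviors lies. Mirror descent has a step-size-independent limit for every regular potential, so it realizes a large family of implicit regularizers [3], [4]. One might expect a comparable family for (1). We show that, when there are more samples than outputs, only quadratic regularizers occur. The preconditioners that realize them can still be highly nonlinear, and we list them all.

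### A. Related Work

**Dependence on the step size.** Gunasekar et al. [3] gave examples for natural gradient descent and steepest descent. Shah et al. [5] studied the out-of-span component of adaptive methods, and Wang and Klabjan [6] gave a mirror descent description of the dynamics of smoothed sign descent. Gronich and Vardi [7] showed that the margin bias of Adam depends on the learning rate schedule. These works analyze given algorithms and do not characterize those whose bias is independent of the step size.

**Gram matrices and ellipsoids.** Argyriou, Micchelli and Pontil [8] showed that the matrix regularizers admitting a representer theorem are monotone functions of $W^TW$. This is the analogue of the case $H=I$ below, and the rotation argument that ends our classification follows theirs. Singh [9] derives a Gram form for update rules from an assumed orthogonal symmetry. Here neither an inner product nor a symmetry is given in advance.

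For $k=1$, the geometric half of our argument is a version of the Blaschke–Kakutani characterization of ellipsoids [10]. The device of moving linear sections of a convex body into one another appears in work on Banach's isometric subspace problem [11]. The same three Gram families occur among the quadratic invariants of singular Riemannian foliations [12]. Our proofs do not rely on any of these results.

### B. Contributions

1. For a fixed data matrix, we give a necessary and sufficient condition for a prediction to be independent of $\eta$ (Theorem 1).
2. We show that independence of $\eta$ on all problems forces a linear implicit bias, with no second derivative of $K$ assumed (Theorem 2).
3. For $k<n<d$, we classify the preconditioners with this property (Theorem 3). The list includes complex and quaternionic families that have no real description (Proposition 2).

## II. Notations and Definitions

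We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The matrix $X$ always has rank $n<d$, and $\mathcal M=\{W:XW=Y\}$. For a subspace $U\subseteq\mathbb R^d$, let

$$\mathcal S_U=\{Z\in\mathbb R^{d\times k}:\text{all columns of }Z\text{ lie in }U\},\qquad \mathcal R_U=\operatorname{span}\nabla K(\mathcal S_U).$$

We omit the subscript when $U$ is the row space of $X$.

**Assumptions.**

1. $K$ is convex with $L_K$-Lipschitz gradient, $K(0)=0$ and $\nabla K(0)=0$. It is strongly convex on some neighborhood of $0$.
2. $\ell$ is strongly convex with $L_\ell$-Lipschitz gradient, and $\ell(0)=0$ is its minimum.

All the preconditioners in [1] satisfy Assumption 1. Put $\tilde M=L_\ell\,\sigma_1(XX^T)$. A step size is *admissible* if $0<\eta<1/(L_K\tilde M)$, in which case (1) converges to a point of $\mathcal M$ (Lemma 1). A *weighted squared loss* is $\ell(r)=\frac12\sum D_{ij}r_{ij}^2$ with all $D_{ij}>0$.

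**Definition 1.** $K$ is *step-invariant* if, for every $X\in\mathbb R^{n\times d}$ and every weighted squared loss, there is a nonempty open interval of admissible step sizes on which $\eta\mapsto W_\infty$ is constant for all $Y$ and $W_0$.

**Definition 2.** Take a real-linear isomorphism
$$\mathbb R^k\cong\bigoplus_{i=1}^s\mathbb K_i^{r_i\times m_i},\qquad \mathbb K_i\in\{\mathbb R,\mathbb C,\mathbb H\}.$$
Apply it to each row of $Z$ and stack the $i$th components into $Z_i\in\mathbb K_i^{dr_i\times m_i}$. We call $K$ a *Gram preconditioner* if, for some such isomorphism, some positive definite Hermitian matrices $Q_i$ and some function $\phi$,

$$K(Z)=\phi\big(Z_1^*Q_1Z_1,\dots,Z_s^*Q_sZ_s\big).\tag{2}$$

The *operator of the representation* is the self-adjoint $H$ with $\langle Z,HZ\rangle=\sum_i\operatorname{Re}\operatorname{Tr}(Z_i^*Q_iZ_i)$.

## III. Main Results

The analysis starts from a pointwise identity. Fix $X$, a weighted squared loss and a test matrix $T\in\mathbb R^{d\times k}$. Identify $\mathbb R^{n\times k}$ with $\mathbb R^{nk}$, so that $D$ is a diagonal matrix, and set

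$$v(g)=X\nabla K(X^Tg),\qquad u(g)=\langle T,\nabla K(X^Tg)\rangle .$$

Thus $v$ is the gradient of $\kappa(g)=K(X^Tg)$. Let $\mathcal E=\{g:g^TD^{-1}g<\rho^2\}$, with $\rho$ small enough that $\kappa$ is strongly convex on $\mathcal E$.

**Proposition 1.** *Suppose that, for all $Y$ and all $\eta$ in a nonempty open interval $\mathcal I$ of admissible step sizes,*
$$\langle T,W_0-W_\infty\rangle=F(g),\qquad g=D(XW_0-Y),$$
*where $F$ does not depend on $\eta$. Then $F$ is Lipschitz on $\mathcal E$. At almost every $g\in\mathcal E$, with $B=v'(g)$ and $\beta=B^{-1}\nabla u(g)$,*

$$u=\beta^Tv\qquad\text{and}\qquad (D\nabla F-\beta)^T(BD)^jv=0\quad\text{for all }j\ge0.\tag{3}$$

### A. A Fixed Data Matrix

**Theorem 1.** *Suppose $\nabla K$ is differentiable at $0$. Fix $X$, $W_0$, a weighted squared loss, and a nonempty open interval $\mathcal I$ of admissible step sizes.*

I) *The number $\langle T,W_\infty\rangle$ is constant on $\mathcal I$ for every $Y$ if and only if $T\in\mathcal S+\mathcal R^\perp$.*

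II) *The matrix $W_\infty$ is constant on $\mathcal I$ for every $Y$ if and only if $\dim\mathcal R=nk$. In that case $\mathcal R=\nabla^2K(0)\,\mathcal S$.*

**Remark 1.** There are two obvious reasons for a prediction to be independent of $\eta$. Either interpolation fixes it ($T\in\mathcal S$), or no update ever changes it ($T\in\mathcal R^\perp$). Part I says that these reasons and their sums are the only ones.

### B. All Data Matrices

**Theorem 2.** *Let $\min\{3,k+1\}\le n<d$. Then $K$ is step-invariant if and only if there is a self-adjoint operator $H$ on $\mathbb R^{d\times k}$, with $\langle Z,HZ\rangle>0$ for all nonzero $Z$ of rank at most $n$, such that*

$$\mathcal R_U=H\mathcal S_U\quad\text{for every }n\text{-dimensional }U.\tag{4}$$

*In that case, for all data, all losses satisfying Assumption 2 and all admissible $\eta$, the limit is the unique point of $\mathcal M\cap(W_0+H\mathcal S)$. If $k\le n$, then $H\succ0$ and*

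$$W_\infty=\operatorname*{arg\,min}_{XW=Y}\ \big\langle W-W_0,\,H^{-1}(W-W_0)\big\rangle .\tag{5}$$

**Remark 2.** Any description of the limit that does not mention $\eta$, such as the minimization of a regularizer, implies step-invariance. So whenever such a description holds, $W_\infty-W_0$ is a linear function of $Y-XW_0$.

### C. The Classification

**Theorem 3.** *Let $k<n<d$. Then $K$ is step-invariant if and only if it is a Gram preconditioner. The operators $H$ satisfying the conditions of Theorem 2 are exactly the operators of the representations (2) of $K$.*

## IV. Examples and Discussion

**1) Smoothed sign descent and entrywise clipping.** Let $\nabla K$ act entrywise by $\varphi(z)=z/(\epsilon+|z|)$, the Adam-like rule of [1], or by clipping to $[-\epsilon,\epsilon]$. Let $p$ be the number of distinct nonzero columns of $X$, counted up to sign. Then $\dim\mathcal R=pk$.

Indeed, $\varphi$ is odd, so $\dim\mathcal R\le pk$. Choose $g\in\mathbb R^n$ whose inner products with the $p$ columns have distinct positive absolute values $a_i$. The functions $t\mapsto\varphi(ta_i)$ on $t>0$ have distinct poles, or distinct kinks in the case of clipping. They are therefore linearly independent, which gives the reverse inequality.

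By Theorem 1, the limit is independent of $\eta$ exactly when $p=n$. Almost every $X$ has $p=d$. For such $X$, any input outside the row space and any open interval of admissible step sizes, there are labels for which the prediction at that input varies over the interval. This establishes, in every dimension, the dependence observed numerically in [1].

**2) The bias of gradient descent.** Let $k<n<d$. If (1) always has the same limit as gradient descent, then Theorem 2 gives $H\mathcal S=\mathcal S$ for all $X$, so we may take $H=I$. For this operator the proof of Theorem 3 yields $K(Z)=\phi(Z^TZ)$. Hence the sufficient condition in [1, Cor. 1] is also necessary.

**3) Complex and quaternionic preconditioners.** Let $\mathbb K$ be $\mathbb C$ or $\mathbb H$, let $m\ge2$, and identify $\mathbb R^{d\times k}$ with $\mathbb K^{d\times m}$, where $k=m\dim_{\mathbb R}\mathbb K$. Choose a positive definite Hermitian $Q$ whose entries generate $\mathbb K$ as a real algebra, and set

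$$K(Z)=\operatorname{Re}\operatorname{Tr}\,(I+Z^*QZ)^{1/2}-m,\qquad \nabla K(Z)=QZ(I+Z^*QZ)^{-1/2}.\tag{6}$$

Up to a constant factor, this is the smoothed nuclear norm of the real matrix representing $Q^{1/2}Z$, so Assumption 1 holds.

**Proposition 2.** *If $k<n<d$, every representation (2) of the function (6) has $s=1$, $\mathbb K_1=\mathbb K$ and $m_1=m$.*

### A. Discussion

Some restriction on $n$ is needed. For $n=k=1$, the function $\frac12(\|z\|_2^2+\|z\|_4^2)$ has a homogeneous odd gradient, so it is step-invariant. Its level sets are not ellipsoids, so (4) fails.

For $n<k$, the algorithm never evaluates $K$ at a matrix of rank above $n$. Adding a small smooth bump to $\frac12\|Z\|_F^2$ near one such matrix preserves step-invariance. The resulting function is not even, so it is not of the form (2).

## V. Outline of the Proofs

**Theorem 1.** If the limit does not depend on $\eta$, then one step of any size in $\mathcal I$ leaves the limit unchanged. Differentiating this statement gives an identity that is rational in $\eta$. Letting $\eta\to\infty$ in that identity shows that $u$ is a positively homogeneous function of $v$. Differentiability at the origin then makes this function linear.

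**Theorem 2.** Varying the weights of the loss supplies the missing differentiability. The subspaces $\mathcal R_U$ then define a linear transport between the spaces $\mathcal S_U$ that preserves $K$. Closed loops generate a compact group, and an invariant inner product of this group gives $H$.

**Theorem 3.** We show that a generic orbit of this group is locally cut out by quadratic forms. It is enough to compute the normal space of one orbit, through a suitably chosen matrix of low rank. The quadratic forms are then identified by Wedderburn's theorem.

## VI. Conclusion

For $k<n<d$, a dual space preconditioner has a step-size-independent bias exactly when it is a Gram preconditioner, and the bias is then quadratic. We have not classified the restriction of $K$ to matrices of rank at most $n$ when $n\le k$, although Theorem 2 still describes the bias there for $n\ge3$. Momentum and mini-batches are not treated.

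## Appendix

### A. Proof of Proposition 1

In the variable $g=D(XW-Y)$, one step of (1) is $\Theta_\eta(g)=g-\eta Dv(g)$. Since $\eta Dv$ has Lipschitz constant below $1$, the map $\Theta_\eta$ is a bi-Lipschitz homeomorphism of $\mathbb R^{nk}$.

In the norm $(g^TD^{-1}g)^{1/2}$, it is a gradient step for the $L_K\tilde M$-smooth function $\kappa$. Hence it is a strict contraction of $\mathcal E$ that fixes $0$. It follows that $F=\eta\sum_{t\ge0}u\circ\Theta_\eta^t$ is Lipschitz on $\mathcal E$. Separating the first term of the sum gives

$$F\big(g-\eta Dv(g)\big)=F(g)-\eta\,u(g)\qquad\text{for all }g\text{ and all }\eta\in\mathcal I.\tag{7}$$

By Rademacher's theorem, $F$, $u$ and $v$ are differentiable at almost every $g\in\mathcal E$. Fix such a point. There $B$ is symmetric positive definite, and $\Theta_\eta$ has the invertible derivative $I-\eta DB$. So (7) shows that $F$ is differentiable at $\Theta_\eta(g)$ for every $\eta\in\mathcal I$. Differentiating (7) in $g$ and in $\eta$ gives

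$$\nabla F(\Theta_\eta g)^T(I-\eta DB)=(\nabla F(g)-\eta B\beta)^T,\qquad \nabla F(\Theta_\eta g)^TDv=u .$$

Eliminate $\nabla F(\Theta_\eta g)$ and use $(I-\eta DB)^{-1}D=D(I-\eta BD)^{-1}$. The result is

$$(D\nabla F-\beta)^T(I-\eta BD)^{-1}v=u-\beta^Tv .$$

Both sides are rational in $\eta$, so they agree as rational functions. Since $BD$ is invertible, the left side tends to $0$ as $\eta\to\infty$. Thus both sides vanish identically, and expanding at $\eta=0$ gives (3). ∎

### B. Proof of Theorem 1

The map $v$ is bi-Lipschitz from $\mathcal E$ onto a neighborhood of $0$. Put $\psi=u\circ v^{-1}$ on a small ball around $0$. Then $\nabla\psi(v(g))=\beta(g)$ almost everywhere.

**Claim.** *Under the hypothesis of Proposition 1, if $\psi$ is differentiable at $0$, then $T\in\mathcal S+\mathcal R^\perp$.*

By (3), $\psi(p)=\langle\nabla\psi(p),p\rangle$ almost everywhere. Since $\psi$ is Lipschitz, $\psi(tp)/t$ is constant in $t>0$ along almost every ray. By continuity this holds along every ray. Differentiability at $0$ now gives $\psi(p)=\langle\Lambda,p\rangle$ for some $\Lambda$.

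Replace $T$ by $T-X^T\Lambda$. The hypothesis of Proposition 1 persists, because $XW_\infty=Y$. Now $u=0$ near $0$, and hence $F=0$ near $0$.

Take distinct $a,b\in\mathcal I$. If $F$ vanishes at both $\Theta_a(g)$ and $\Theta_b(g)$, then (7) gives $F(g)=u(g)=0$. By Lemma 1, for each $g$ there is a $t$ such that every composition of $t$ maps from $\{\Theta_a,\Theta_b\}$ sends $g$ into the neighborhood where $F=0$. Backward induction on $t$ gives $u(g)=0$ for all $g$. So the new $T$ lies in $\mathcal R^\perp$, which proves the Claim.

*Part I.* If $\nabla K$ is differentiable at $0$, so is $\psi$, and the Claim gives necessity. Conversely, $W_\infty-W_0\in\mathcal R$. If $T-X^T\Lambda\in\mathcal R^\perp$, then $\langle T,W_\infty-W_0\rangle=\langle\Lambda,Y-XW_0\rangle$, which does not involve $\eta$.

*Part II.* For $Z\ne0$ we have $\langle Z,\nabla K(Z)\rangle>0$, so $\mathcal S\cap\mathcal R^\perp=\{0\}$. Therefore $\mathcal S+\mathcal R^\perp$ is the whole space exactly when $\dim\mathcal R=nk$. Differentiating at $0$ gives $\nabla^2K(0)\mathcal S\subseteq\mathcal R$, and the left side has dimension $nk$. ∎

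### C. Proof of Theorem 2

Suppose (4) holds. Then $W_\infty\in\mathcal M\cap(W_0+H\mathcal S)$. This set is a single point, because $g\mapsto XH(X^Tg)$ is positive definite. Hence $K$ is step-invariant. If $k\le n$, this point satisfies the optimality conditions of (5).

Now suppose $K$ is step-invariant. Fix $X$ and $T$. The functions $u,v,B,\beta,\psi$ do not depend on $D$. For diagonal entries of $D$ in $[1,2]$, the identities (3) hold almost everywhere on a common cube around $0$.

**Step 1: for almost every $(g,D)$, the vectors $(BD)^jv$ span $\mathbb R^{nk}$.** Since $v$ is bi-Lipschitz near $0$, for almost every $g$ no coordinate of $v(g)$ vanishes. Fix such a $g$ at which $B$ exists.

If the vectors do not span, their orthogonal complement is invariant under $DB$. This matrix is diagonalizable with positive eigenvalues. So there is $y\ne0$ with $y\perp v$ and $DBy=\lambda y$, $\lambda>0$. On the support $S$ of $y$,
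$$D_i=\lambda y_i/(By)_i .$$
The vector $y$ lies in a hyperplane of $\mathbb R^S$, and the right side is unchanged by rescaling $y$. Thus $(D_i)_{i\in S}$ lies in a smooth image of a manifold of dimension $|S|-1$. There are finitely many choices of $S$, so these $D$ form a null set.

**Step 2: $\dim\mathcal R=nk$.** By Step 1, Fubini's theorem and (3), for almost every $D$ the field $D^{-1}\beta$ is a gradient on the cube. Hence, as distributions,
$$D_i^{-1}\partial_j\beta_i=D_j^{-1}\partial_i\beta_j .$$
Using two values of $D_i/D_j$ gives $\partial_j\beta_i=0$ for $i\ne j$. So the Jacobian of $\beta$ is diagonal, and each diagonal entry depends only on its own coordinate.

Apply the same conclusion to $RX$, where $R\in\mathbb R^{n\times n}$ is invertible and has no zero entry. The corresponding field is $R^{-T}\beta(R^Tg)$. Consider the block of the Jacobian of $\beta$ that belongs to one column of $g$. It is diagonal, and it stays diagonal after conjugation by $R^T$. Its $n$ diagonal entries are therefore equal. They depend on different coordinates and $n\ge2$, so they are constant.

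Thus $\beta$ agrees almost everywhere with an affine map near $0$. Hence $\nabla\psi=\beta\circ v^{-1}$ has a continuous representative, and $\psi$ is $C^1$ near $0$. The Claim now applies to every $T$, so $\dim\mathcal R_U=nk$ for every $n$-dimensional $U$.

**Step 3: construction of $H$.** Use the notation of Lemma 3. The compact group $\mathcal G$ preserves a positive definite quadratic form on $\mathcal S_{U_0}$. By Lemma 3(iii), its transport-invariant extension is $\langle Z,HZ\rangle$ for a self-adjoint $H$. This form is positive on nonzero matrices of rank at most $n$.

Put $b(Z,E)=\langle HZ,(I-\Pi_U)E\rangle$. Invariance under (10) gives $b(Z,\Gamma Z)=0$ for all $Z\in\mathcal S_U$ and $\Gamma\in\mathbb R^{d\times d}$. Polarizing,
$$b(Z,\Gamma Z')+b(Z',\Gamma Z)=0\qquad(Z,Z'\in\mathcal S_U).$$
Take $Z=xa^T$ and $Z'=x'c^T$ with $x,x'\in U$ linearly independent. Choose $\Gamma$ with $\Gamma x=0$ and $\Gamma x'=y$, where $y$ is arbitrary. Then $b(xa^T,yc^T)=0$. Hence $H\mathcal S_U\subseteq\mathcal R_U$, and both spaces have dimension $nk$. ∎

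### D. Proof of Theorem 3

**Gram preconditioners satisfy (4).** Let $H$ be the operator of (2), and put $G=H^{-1}\nabla K(Z)$. For skew-Hermitian $\Omega_i$, the flow $\dot Z_i=Q_i^{-1}\Omega_iZ_i$ preserves $Z_i^*Q_iZ_i$. Therefore $\operatorname{Re}\operatorname{Tr}(G_i^*\Omega_iZ_i)=0$, which means that $G_iZ_i^*$ is Hermitian.

If $Z$ has rank $k$, each $Z_i$ has full column rank, so

$$G_i=Z_iM_i\quad\text{with }M_i\text{ Hermitian}.\tag{8}$$

The map $(Z_i)\mapsto(Z_iM_i)$ applies one real-linear map to all rows of $Z$. So $Z\in\mathcal S_U$ implies $G\in\mathcal S_U$. Matrices of rank $k$ are dense in $\mathcal S_U$, and $\dim\mathcal R_U\ge nk$, so (4) follows.

**Condition (4) implies (2).** Let $H\succ0$ satisfy (4). In the rest of this proof, orthogonality, distance, gradients and Hessians refer to the inner product $\langle Z,HZ'\rangle$. The symbol $\nabla$ still denotes the Euclidean gradient. Define

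$$\mathcal J=\{M\in\mathbb R^{k\times k}:\ Z\mapsto ZM\text{ is self-adjoint}\}.$$

For $M\in\mathcal J$, the form $q_M(Z)=\langle Z,H(ZM)\rangle$ has gradient $2ZM$. By (4), the velocity in (10) is orthogonal to $\mathcal S_{U_t}$. So transports preserve every $q_M$. In particular they are isometries.

Take $U_1$ and $Z_0$ from Lemma 4, which applies because $d\ge k+2$. Choose the base subspace $U_0$ of Lemma 3 to contain $U_1$.

**Step 1: invariant polynomials.** Let $f$ be a $\mathcal G$-invariant polynomial on $\mathcal S_{U_0}$, extended to a polynomial on $\mathbb R^{d\times k}$ by Lemma 3. Let $\Phi$ be its gradient.

If $\dim U=n$ and $Z\in\mathcal S_U$, invariance makes $\Phi(Z)$ orthogonal to $(I-\Pi_U)\Gamma Z$ for all $\Gamma$. When $Z$ has rank $k$, the matrix $\Gamma Z$ is arbitrary, so $\Phi(Z)\in\mathcal S_U$. By density this holds for all $Z\in\mathcal S_U$. Intersecting over all such $U$ shows that the columns of $\Phi(Z)$ lie in the column space of $Z$. Thus $\Phi$ preserves $\mathcal S_U$ for subspaces $U$ of every dimension.

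Let $Z\in\mathcal S_{U_1}$. The Hessian $\Phi'(Z)$ preserves $\mathcal S_U$ for every $U\supseteq U_1$. By Lemma 2, it acts modulo $\mathcal S_{U_1}$ as right multiplication by some $M$. By Lemma 4(ii), $M\in\mathcal J$.

Next, differentiate $e^{-t\Gamma}\Phi(e^{t\Gamma}Z)\in\mathcal S_{U_1}$ at $t=0$. This gives $\Gamma(ZM-\Phi(Z))\in\mathcal S_{U_1}$ for all $\Gamma$, so $\Phi(Z)=ZM$. We have shown that for each $Z\in\mathcal S_{U_1}$ there is $M\in\mathcal J$ with

$$\Phi(Z)=ZM,\qquad \Phi'(Z)E-EM\in\mathcal S_{U_1}\quad\text{for all }E\in\mathcal S_{U_0}.\tag{9}$$

This says that the first two derivatives of $f|_{\mathcal S_{U_0}}$ at $Z$ lie in a fixed linear subspace. A smooth $\mathcal G$-invariant function on $\mathcal S_{U_0}$ is a local $C^2$ limit of invariant polynomials: approximate it, then average over $\mathcal G$. So (9) holds for all smooth invariant functions.

**Step 2: one orbit.** The orbit $\mathcal GZ_0$ is a compact submanifold of $\mathcal S_{U_0}$. Let $\mathcal N$ be its normal space at $Z_0$. Apply (9) to a smooth invariant function that equals $\frac12\operatorname{dist}(\cdot,\mathcal GZ_0)^2$ near the orbit.

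At $Z_0$ the gradient vanishes, so $M=0$ by Lemma 4(i). The Hessian there is the projection onto $\mathcal N$. Hence $\mathcal N\subseteq\mathcal S_{U_1}$.

For $\xi\in\mathcal N$ and small $\epsilon>0$, the gradient at $Z_0+\epsilon\xi\in\mathcal S_{U_1}$ is $\epsilon\xi$. So (9) gives $\xi=(Z_0+\epsilon\xi)M_\epsilon$ with $M_\epsilon\in\mathcal J$. By Lemma 4(i), $M_\epsilon$ stays bounded as $\epsilon\to0$. Therefore $\xi\in Z_0\mathcal J$, and $\dim\mathcal N\le\dim\mathcal J$.

**Step 3: generic orbits.** The dimension of the orbit through $Z$ is the rank of a matrix that depends linearly on $Z$. So on a dense set of rank-$k$ matrices $Z\in\mathcal S_{U_0}$, the normal space has dimension at most $\dim\mathcal J$. It contains $Z\mathcal J$, because the $q_M$ are invariant. It therefore equals $Z\mathcal J$.

Since $K$ is invariant, $H^{-1}\nabla K(Z)\in Z\mathcal J$ at these points. Transports are isometries preserving $K$ and every $q_M$. Hence the same relation holds on a dense subset of each $\mathcal S_U$, and so on a dense subset of $\mathbb R^{d\times k}$.

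**Step 4: Gram matrices.** In terms of rows, write $\langle Z,HZ'\rangle=\sum_{a,b}z_a^TH_{ab}z'_b$. Change the basis of $\mathbb R^k$ so that $H_{11}=I$. Then $\mathcal J$ consists of the symmetric matrices that commute with all $H_{ab}$.

The real algebra generated by the $H_{ab}$ is closed under transposition. By Wedderburn's theorem for such algebras, there is an isometry $\mathbb R^k\cong\bigoplus\mathbb K_i^{r_i\times m_i}$ under which the algebra consists of all left multiplications and its commutant consists of all right multiplications. In these coordinates, $H$ acts by $Z_i\mapsto Q_iZ_i$ with $Q_i$ positive definite Hermitian. The space $\mathcal J$ acts by $Z_i\mapsto Z_iM_i$ with $M_i$ Hermitian.

Let the $\Omega_i$ be skew-Hermitian. At the points of Step 3, the derivative of $K$ in the direction $(Q_i^{-1}\Omega_iZ_i)_i$ is
$$\sum_i\operatorname{Re}\operatorname{Tr}(M_iZ_i^*\Omega_iZ_i)=0 .$$
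By continuity it vanishes everywhere. So $K$ is unchanged when each $Q_i^{1/2}Z_i$ is multiplied on the left by an element of $SO(dr_i)$, $U(dr_i)$ or $Sp(dr_i)$, according to $\mathbb K_i$. Since $dr_i>m_i$, each of these groups acts transitively on the matrices with a given Gram matrix. This proves (2), with operator $H$. Theorem 2 completes the proof. ∎

### E. Proof of Proposition 2

Let $HZ=QZ$, and define $\mathcal J$ as in Appendix D. The entries of $Q$ generate $\mathbb K$, so $\mathcal J$ consists of the right multiplications by Hermitian matrices in $\mathbb K^{m\times m}$. Take any representation (2), with operator $H'$. Let $\mathcal J'$ be its space of Hermitian multipliers from (8), viewed as real $k\times k$ matrices.

By (4), $H^{-1}H'$ preserves $\mathcal S_U$ whenever $\dim U=n$, and by intersection also whenever $\dim U=1$. Lemma 2 gives $H'Z=H(ZN)$ for an invertible $N$. For $M'\in\mathcal J'$, the map $Z\mapsto H'(ZM')=H(ZM'N)$ is self-adjoint in the Euclidean sense. Hence $\mathcal J'N\subseteq\mathcal J$.

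Comparing (6) with (8) shows that $\mathcal J'N$ contains the multiplier $(I+Z^*QZ)^{-1/2}$ for every $Z$ of rank $k$. These multipliers span $\mathcal J$, so $\mathcal J'N=\mathcal J$. Both $\mathcal J$ and $\mathcal J'$ contain the identity, so they generate the same algebra.

The algebra generated by $\mathcal J$ is $\mathbb K^{m\times m}$. The one generated by $\mathcal J'$ has a summand $\mathbb K_i^{m_i\times m_i}$ for each $m_i\ge2$ and a summand $\mathbb R$ for each $m_i=1$. The conclusion follows. ∎

### F. Auxiliary Results

The first lemma is a routine variant of the convergence theorem of [1].

**Lemma 1.** *For admissible $\eta$ and any $C>0$, there is $q<1$ such that a step of (1) from any $W$ with $\mathcal L(W)\le C$ multiplies the loss by at most $q$. The iterates converge to a point of $\mathcal M$.*

*Proof.* Let $G=\nabla\mathcal L(W)$. Convexity and smoothness give $\|\nabla K(G)\|_F^2\le L_K\langle G,\nabla K(G)\rangle$. So one step lowers the loss by at least $\frac\eta2\langle G,\nabla K(G)\rangle\ge\frac\eta2K(G)$. On bounded sets, $K(G)\ge c\|G\|_F^2$ for some $c>0$. Also $c'\mathcal L(W)\le\|G\|_F^2\le2\tilde M\mathcal L(W)$ for some $c'>0$. Thus the loss and the step lengths decay geometrically. ∎

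**Lemma 2.** *A linear map of $V\otimes\mathbb R^k$ that preserves $x\otimes\mathbb R^k$ for every $x\in V$ acts on the second factor alone.*

*Proof.* It has the form $x\otimes a\mapsto x\otimes M_xa$. Additivity gives $M_x=M_{x+y}=M_y$ for linearly independent $x,y$. ∎

For the next lemma, suppose $\dim\mathcal R_U=nk$ for every $n$-dimensional $U$. Let $\Pi_U$ be the projection onto $\mathcal S_U$ along $\mathcal R_U^\perp$. It is continuous in $U$, because $\mathcal R_U$ has constant dimension and is locally spanned by continuously varying gradients. For $\Gamma\in\mathbb R^{d\times d}$ and $U_t=e^{t\Gamma}U$, consider the linear equation

$$\dot Z=(I-\Pi_{U_t})(\Gamma Z),\qquad Z(0)\in\mathcal S_U.\tag{10}$$

Substituting $Z=e^{t\Gamma}\tilde Z$ gives a linear equation for $\tilde Z$ inside $\mathcal S_U$. So (10) defines isomorphisms $\mathcal S_U\to\mathcal S_{U_t}$. We call their finite compositions *transports*. Replacing $\Gamma$ by $-\Gamma$ shows that the inverse of a transport is a transport.

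**Lemma 3.** *Fix an $n$-dimensional $U_0$. Let $\mathcal G$ be the closure of the group of transports from $\mathcal S_{U_0}$ to itself.*

(i) *Transports preserve $K$, and $\mathcal G$ is a compact group.*

(ii) *Every $\mathcal G$-invariant function $f$ on $\mathcal S_{U_0}$ has a unique transport-invariant extension to the matrices of rank at most $n$.*

(iii) *If $n>k$ and $f$ is a polynomial, the extension is a polynomial. If $n>k$ or $n\ge3$, and $f$ is a quadratic form, the extension agrees with a quadratic form on $\mathbb R^{d\times k}$.*

*Proof.* (i) In (10), $\nabla K(Z)\in\mathcal R_{U_t}$ and $\dot Z\in\mathcal R_{U_t}^\perp$, so $K$ is constant. The group preserves $\{K\le1\}\cap\mathcal S_{U_0}$, a bounded neighborhood of $0$. Its closure is therefore compact.

(ii) Given $U$ and $U'$, there is a rotation $e^\Gamma$ taking $U$ to $U'$ such that $\Gamma$ vanishes on $U\cap U'$. The corresponding transport fixes $\mathcal S_U\cap\mathcal S_{U'}$ pointwise. So any two ways of transporting a matrix to $\mathcal S_{U_0}$ give points in the same $\mathcal G$-orbit.

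(iii) If $n>k$, each line parallel to a coordinate axis of $\mathbb R^{d\times k}$ lies in some $\mathcal S_U$. The extension is then a polynomial of degree at most $\deg f$ in each entry separately. By Lagrange interpolation it is a polynomial. It is homogeneous of degree two if $f$ is.

If $n\ge3$ and $f$ is quadratic, polarize the extension on each $\mathcal S_U$ and evaluate at $(xa^T,yc^T)$. The result is well defined. It is linear in each of $x,a,y,c$, because any three vectors lie in a common $U$. So it defines the required bilinear form. ∎

**Lemma 4.** *Let $H\succ0$ and $d\ge k+2$, and define $\mathcal J$ as in Appendix D. There are a subspace $U_1$ of dimension at most $k$ and a matrix $Z_0\in\mathcal S_{U_1}$ such that:*

(i) *$M\mapsto Z_0M$ is injective on $\mathcal J$;*

(ii) *if $A$ is self-adjoint for $\langle Z,HZ'\rangle$ and $AE-EM\in\mathcal S_{U_1}$ for all $E$, then $M\in\mathcal J$.*

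*Proof.* Define $k\times k$ matrices $P(x,y)$ by $a^TP(x,y)c=\langle xa^T,H^{-1}(yc^T)\rangle$. Then $P(x,y)^T=P(y,x)$, and $P(x,x)\succ0$ for $x\ne0$. A matrix $M$ lies in $\mathcal J$ exactly when $E\mapsto(H^{-1}E)M$ is self-adjoint in the Euclidean sense, that is, when

$$M^TP(x,y)=P(x,y)M\quad\text{for all }x,y.\tag{11}$$

For a subspace $V\subseteq\mathbb R^d$ and $0\ne z\in V$, let $\mathcal A_V$ be the complex algebra generated by the matrices $P(z,z)^{-1}P(x,y)$ with $x,y\in V$. It contains the inverses of its invertible elements, so it does not depend on $z$ and it grows with $V$. It is closed under adjoints for the inner product $P(z,z)$, so $\mathbb C^k$ is a direct sum of simple $\mathcal A_V$-modules. Let $\mathcal C_V$ be its commutant. We omit the subscript when $V=\mathbb R^d$.

Let the distinct simple $\mathcal A$-modules in $\mathbb C^k$ have dimensions $l_i$ and multiplicities $\mu_i$, and put $m=\max\mu_i$. Since $k\ge\sum l_i+m-1$,

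$$d-m\ge1+\sum_i l_i.\tag{12}$$

We will find $V$ of dimension $d-m$ with $\mathcal C_V=\mathcal C$.

**Step 1.** *If $M\in\mathcal C_V\setminus\mathcal C$, there are $V_\epsilon$ arbitrarily close to $V$ and $V'\supset V_\epsilon$, with $\dim V'=\dim V+1$, such that $M\in\mathcal C_{V_\epsilon}\setminus\mathcal C_{V'}$.*

Fix $0\ne z\in V$ and put
$$\Xi(x,y)=P(x,y)M-P(z,z)MP(z,z)^{-1}P(x,y).$$
If a subspace contains some $z'\ne0$ with $\Xi(z',z')=0$, then $M$ lies in its commutant exactly when $\Xi$ vanishes on it. So $\Xi$ vanishes on $V$, but not identically.

If $\Xi$ does not vanish on some $V+\mathbb Rx$, take $V_\epsilon=V$ and $V'=V+\mathbb Rx$. Otherwise $\Xi(z,\cdot)=0$. Choose $x,y$ with $\Xi(x,y)\ne0$. Obtain $V_\epsilon$ by replacing $z$ with $z+\epsilon x$ in a basis of $V$, and put $V'=V_\epsilon+\mathbb Ry$. Then $\Xi$ vanishes on $V_\epsilon\subseteq V+\mathbb Rx$, while $\Xi(z+\epsilon x,y)\ne0$. This proves Step 1.

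We always take $V_\epsilon$ close enough to $V$ for two open conditions to persist on subspaces invariant under both algebras. The absence of submodules of a given dimension is preserved, and the dimension of a space of module maps does not increase. Maps defined on an $\mathcal A$-submodule are extended by zero on an $\mathcal A$-invariant complement.

**Step 2.** *A simple $\mathcal A$-module $L$ of dimension $l$ is $\mathcal A_V$-simple for some $V$ with $\dim V\le l+1$.*

Let $\delta(V)$ be the largest dimension of a simple $\mathcal A_V$-submodule of $L$. Suppose $\delta=\delta(V)<l$. There are two cases.

(a) *$L$ has non-isomorphic simple $\mathcal A_V$-summands.* Write $L=L_1\oplus L_2$, where $L_1$ is the sum of all copies of one simple module of dimension $\delta$, and $L_2$ is the sum of the other simple modules. Apply Step 1 to the projection onto $L_1$.

Over $\mathcal A_{V_\epsilon}$, the modules $L_1$ and $L_2$ still have no simple summand in common, and $L_1$ has no nonzero submodule of dimension below $\delta$. So every $\mathcal A_{V'}$-submodule of $L$ is the sum of its intersections with $L_1$ and $L_2$. The projection is not in $\mathcal C_{V'}$, so some simple $\mathcal A_{V'}$-submodule meets both nontrivially. Hence $\delta(V')\ge\delta+1$.

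(b) *$L$ is a sum of $p\ge2$ isomorphic simple $\mathcal A_V$-modules.* Apply Step 1 to a non-scalar endomorphism of $L$. All $\mathcal A_{V'}$-submodules of $L$ then have dimension divisible by $\delta$, and the $\mathcal A_{V'}$-endomorphisms of $L$ form a space of dimension below $p^2$.

So either $\delta(V')\ge2\delta$, or $\delta(V')=\delta$ and case (a) applies to $V'$. In the latter event, divisibility persists, and one more dimension gives a simple submodule of dimension at least $2\delta$.

Start from a line $V$, for which $\delta=1$. The first move reaches $\delta\ge2$ with $\dim V\le3$. Each later move either adds one dimension and increases $\delta$, or adds at most two and at least doubles $\delta$. Thus $\dim V\le\delta(V)+1$ is maintained until $\delta=l$.

**Step 3: $\mathcal C_V=\mathcal C$ for a generic $V$ of dimension $d-m$.** Consider the two properties "$L$ is $\mathcal A_V$-simple" and "there is no nonzero $\mathcal A_V$-map $L\to L'$". Both pass to larger $V$. Both are Zariski-open conditions on a spanning tuple of $V$; for the first, this follows from Burnside's theorem.

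Let $L,L'$ be non-isomorphic simple $\mathcal A$-modules of dimensions $l,l'$. By Step 2, both remain simple for a generic $V$ of dimension $\max(l,l')+1$. If they are $\mathcal A_V$-isomorphic, apply Step 1 to the isomorphism. By Schur's lemma, its multiples are the only $\mathcal A_{V_\epsilon}$-maps $L\to L'$. So there is no nonzero $\mathcal A_{V'}$-map, and $\dim V'\le l+l'+1$.

By (12), a generic $V$ of dimension $d-m$ therefore keeps all the simple modules simple and pairwise non-isomorphic. Schur's lemma gives $\mathcal C_V=\mathcal C$.

**Step 4.** Put $U_1=V^\perp$, which has dimension $m\le k$.

For (ii), the operator $AH^{-1}$ is self-adjoint in the Euclidean sense. Testing this on $\mathcal S_V=\mathcal S_{U_1}^\perp$ gives the identity in (11) for $x,y\in V$. Hence $M\in\mathcal C_V=\mathcal C$, and $P(z,z)MP(z,z)^{-1}=M^T$ for $0\ne z\in V$. Together these give (11) for all $x,y$.

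For (i), note that $\mathcal J\subseteq\mathcal C$ and that $\mathcal C=\bigoplus_iI_{l_i}\otimes\mathbb C^{\mu_i\times\mu_i}$ in a suitable basis. Since every $\mu_i\le m$, there are $m$ row vectors $y_j^T$ such that no nonzero $M\in\mathcal C$ satisfies $y_j^TM=0$ for all $j$. This condition is Zariski-open, so the $y_j$ may be chosen real. Take $Z_0=\sum_jx_jy_j^T$, where $x_1,\dots,x_m$ is a basis of $U_1$. ∎

## References

[1] R. Ghane, D. Akhtiamov and B. Hassibi, "Dual space preconditioning for gradient descent in the overparameterized regime," arXiv:2603.10485, 2026.

[2] C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet, "Dual space preconditioning for gradient descent," *SIAM J. Optim.*, vol. 31, 2021.

[3] S. Gunasekar, J. Lee, D. Soudry and N. Srebro, "Characterizing implicit bias in terms of optimization geometry," *ICML*, 2018.

[4] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," *ICLR*, 2019.

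[5] V. Shah, S. Basu, A. Kyrillidis and S. Sanghavi, "On generalization of adaptive methods for over-parameterized linear regression," arXiv:2011.14066, 2020.

[6] S. Wang and D. Klabjan, "A mirror descent perspective of smoothed sign descent," arXiv:2410.14158, 2024.

[7] E. Gronich and G. Vardi, "Watch your step: Adam's margin maximization bias depends on the learning rate schedule," arXiv:2611.01929, 2026.

[8] A. Argyriou, C. A. Micchelli and M. Pontil, "When is there a representer theorem? Vector versus matrix regularizers," *J. Mach. Learn. Res.*, vol. 10, 2009.

[9] D. Singh, "The loss does not see the basis, but Adam does," arXiv:2608.05136, 2026.

[10] S. Kakutani, "Some characterizations of Euclidean space," *Japan. J. Math.*, vol. 16, 1939.

[11] S. Ivanov, D. Mamaev and A. Nordskova, "Banach's isometric subspace problem in dimension four," *Invent. Math.*, vol. 233, 2023.

[12] R. Mendes and M. Radeschi, "Singular Riemannian foliations and their quadratic basic polynomials," arXiv:1611.02067, 2016.
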